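# When Can a PAG Be Scored by One of the DAGs That It Represents?

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A partial ancestral graph (PAG) stands for infinitely many directed acyclic graphs (DAGs) with latent variables. These DAGs can receive different scores, so Spirtes, Richardson and Meek (1997) give a PAG the score of a mixed ancestral graph (MAG), which is fitted as a structural equation model with correlated errors. This raises a question. Is the score of the MAG the score of any of the causal models that the PAG represents?

In this paper we will answer the question for every PAG in the multivariate normal case. Either a single DAG, with fewer latent variables than measured ones, generates every covariance matrix of the MAG, or an open set of these matrices is missed by all of the DAGs in the class together, even when selection bias is allowed. We will give a graphical criterion that separates the two cases, and a cubic time algorithm that tests it and constructs the DAG. We will also characterize the PAGs for which an arbitrarily chosen latent variable DAG will do.

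It is known that latent common causes cannot always replace correlated errors (Spirtes *et al.* 1998). Drton and Yu (2010) showed that latent causes attached to the cliques of a bidirected graph generate all of its covariance matrices if and only if the graph is chordal. The closest earlier result is that of Fox, Käufl and Drton (2015). They asked which mixed graphs have the same model as some latent variable DAG, and proved that for chain graphs (mixed graphs with no semi-directed cycle) the answer is chordality of the bidirected part. Their chain graphs are MAGs, and their theorem is a special case of Theorem 1 below. For general MAGs chordality is not necessary, even if we are free to choose among equivalent MAGs. Evans (2023) treats a related question for discrete variables.

## II. DAGs, MAGs and Scores

Let G(**O**,**S**,**L**) be a DAG whose vertices are divided into observed, selection and latent variables, and let n = |**O**|. We parameterize G by linear equations with independent normal errors of mean zero and positive variance. **N**(G) is the resulting set of covariance matrices of **O** conditional on **S**. Every vertex counts as its own ancestor.

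In MAG(G), two observed vertices u and v are adjacent when no set **Z** ∪ **S** with **Z** ⊆ **O**∖{u,v} d-separates them. The edge has an arrowhead at v if v is not an ancestor of {u} ∪ **S**, and a tail otherwise. Following Richardson and Spirtes (2002), we write the edges as →, ↔ and —. A MAG with no undirected edges is **directed**.

If u → v then u is a **parent** of v, and if u ↔ v then u is a **spouse** of v. A **root** is a vertex with no edge into it. **Pa**(v) is the set of parents of v, and **Fam**(**D**) consists of **D** together with the parents of its members.

Two graphs are **equivalent** if they entail the same conditional independence relations over **O** (given **S**, in the case of a DAG). For a MAG M, let **Equiv**(M) be the class of all DAGs equivalent to M. These are the DAGs that the PAG of M represents. Let **N**(M) be the set of positive definite matrices that satisfy the relations entailed by M. Then **N**(G) ⊆ **N**(M) for every G in **Equiv**(M). A member of **N**(M) is **faithful** to M if it satisfies no other conditional independence relations.

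On a sample of size m, the **BIC score** of a graph is the supremum of the log likelihood over its set of covariance matrices, minus (d/2) ln m, where d is the dimension of that set. Two graphs are **score-equivalent** if their scores agree on every sample with nonsingular covariance matrix.

A DAG G in **Equiv**(M) is score-equivalent to M if and only if **N**(G) is dense in **N**(M). A dense semialgebraic subset has the same supremum and the same dimension. Conversely, a sample covariance matrix in **N**(M) outside the closure of **N**(G) produces a difference in log likelihood proportional to m.

## III. Scoring a PAG by a Well-Chosen DAG

### A. *Holes and Visible Edges*

A **hole** in an undirected graph is a chordless cycle with at least four vertices. A graph with no hole is **chordal**. An **undirected hole** of M is a hole in the graph formed by its undirected edges, and a **bidirected hole** is a hole in the graph formed by its bidirected edges. Nonconsecutive vertices of a bidirected hole may still be joined in M by a directed edge, which we call a **chord**.

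A **witness** for an edge a → v is a path

x ∗→ q₁ ↔ … ↔ qᵣ = a  (r ≥ 1)

on which every qᵢ is a parent of v, and x is neither equal nor adjacent to v. Here ∗→ stands for → or ↔. An edge with a witness is **visible** (Zhang 2008). We say that a bidirected hole is **rigid** if all of its chords are visible. In particular, a bidirected hole with no chords is rigid.

**Theorem 1:** For any MAG M the following are equivalent.

(a) M has no undirected hole and no rigid hole.

(b) Some G in **Equiv**(M), with no selection variables and at most n−1 latent variables, has **N**(G) = **N**(M).

(c) Some G in **Equiv**(M) is score-equivalent to M.

(d) The union of the sets **N**(G), over all G in **Equiv**(M), is dense in **N**(M).

Given M, these conditions can be tested, and the DAG in (b) constructed, in time O(n³).

For example, start with the hole a ↔ b ↔ c ↔ d ↔ a and the chord a → c. If we add x → a, the chord is visible and the conditions fail, although the adjacencies of the MAG form a chordal graph.

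Suppose that we add instead a → w → c, z → w, and b ← y → d. The chord is now invisible, so the conditions hold. The unshielded triples force the four bidirected edges and a → w → c, and hence also a → c. So no equivalent MAG has a chordal bidirected part. The DAG that we construct has a latent common cause of a and its effect c.

### B. *Constructing the DAG*

Fix the directed edges of M, and let U be an undirected graph over **O**. A **lobe** of a vertex c is a connected component of what remains of U when c and its neighbors are deleted. We say that c **absorbs** its lobe **D** if **Fam**(**D**) ⊆ **Pa**(c).

```
procedure MAG-to-DAG(M);
begin
 if M has an undirected hole then return(failure);
 orient the undirected edges of M, creating no cycle
   and no unshielded collider;
 U := the graph formed by the bidirected edges of M;
 for each vertex c, taking parents before children, do
   join c in U to every vertex of every lobe that c absorbs;
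 if U is not chordal then return(failure);
 G := the directed edges of M;
 choose a perfect elimination ordering of U;
 for each vertex v that has a later neighbor in U do
   add to G a latent parent of v and of its later neighbors;
 return(G);
end;
```

In a perfect elimination ordering, the later neighbors of each vertex form a clique. Every chordal graph has such an ordering, and directing its edges from later to earlier vertices gives the orientation needed in the second step.

### C. *Large Sample Scores*

When the procedure fails, the difference in scores grows much faster than the BIC penalty.

**Corollary 1:** Suppose that M has an undirected hole or a rigid hole. Then there is a nonempty open subset of **N**(M), consisting of matrices Σ faithful to M, with the following property. For independent normal samples with covariance Σ there is a κ > 0 such that almost surely, for all large m, both M and the complete DAG over **O** outscore every member of **Equiv**(M) by at least κm.

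Spirtes, Richardson and Meek use two hypotheses: that the distribution is faithful to a DAG over **O**, and that it is the marginal of a distribution faithful to a DAG. The distributions in Corollary 1 satisfy the first, when M is directed, but no linear model makes them satisfy the second. Thus the statement in their Section IV, that a highest scoring DAG is represented by the highest scoring MAG, needs more than the first hypothesis.

## IV. Scoring a PAG by an Arbitrary DAG

In this section we exclude selection variables. Say that a directed MAG is **lean** if

(i) its bidirected edges form a forest;

(ii) no two spouses have a common parent;

(iii) every invisible directed edge is out of a root.

**Theorem 2:** For a directed MAG M the following are equivalent.

(a) M is lean.

(b) **N**(G) = **N**(M) for every G in **Equiv**(M) without selection variables.

(c) Every such G is score-equivalent to M.

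For example, x → a ↔ b ← y is lean. A complete graph on three vertices satisfies the conditions of Theorem 1 but is not lean.

Both theorems concern linear models. We do not know whether the criterion of Theorem 1 changes if nonlinear equations may be used to generate a normal marginal. We also leave open the question of Fox *et al.* for mixed graphs that are not MAGs.

## Appendix

A graph with at most one edge between any two vertices is **ancestral** if no edge has an arrowhead at an ancestor of its other endpoint, and the endpoints of undirected edges are roots. A path x, q₁, …, qᵣ, b, y with r ≥ 1 **discriminates** b if x and y are nonadjacent and each qᵢ is a collider on the path and a parent of y.

A **walk** is like a path, except that vertices and edges may repeat. A walk in G between distinct observed vertices u and v is **inducing** if every inner occurrence of a member of **O** ∪ **S** is a collider, and every collider is an ancestor of {u,v} ∪ **S**.

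A **diagram** is a graph with directed and bidirected edges and no directed cycle. A pair of vertices may carry an edge of each kind. Its **districts** are the components of its bidirected part. The **projection** of a DAG without selection variables is the diagram over **O** defined as follows. Say that a vertex **reaches** v if it has a directed path to v whose inner vertices are latent. The projection has u → v if u reaches v, and u ↔ v if some latent variable reaches both. The **canonical DAG** of a diagram replaces each bidirected edge by its own latent common cause.

We use the following published results.

**Fact 1** (Spirtes and Richardson 1997; Richardson and Spirtes 2002):

(a) G is equivalent to MAG(G). Two vertices are adjacent in MAG(G) if and only if an inducing path joins them in G. If their edge is into v, so is every such path.

(b) The MAGs are exactly the ancestral graphs in which no two nonadjacent vertices are joined by a path whose inner vertices are all colliders and ancestors of an endpoint.

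(c) Two MAGs are equivalent if and only if they have the same adjacencies and unshielded colliders, and agree on whether b is a collider on any path that discriminates b in both.

**Fact 2** (Richardson and Spirtes 2002, Sections 7 and 8): **N**(M) is parameterized homeomorphically by (I−B)⁻¹Ω(I−B)⁻ᵀ. Here B is supported on the directed edges, and Ω is positive definite with two diagonal blocks. On the endpoints of undirected edges, the off-diagonal entries of Ω⁻¹ are supported on those edges. On the other vertices, the off-diagonal entries of Ω are supported on the bidirected edges. The faithful matrices are open and dense in **N**(M).

**Fact 3** (Verma and Pearl 1990; Richardson 2003): A DAG without selection variables is equivalent to its projection. In a diagram, let **A** be the set of ancestors of **X** ∪ **Y** ∪ **Z**. Form an undirected graph on **A** by making **Fam**(**D**) a clique for each district **D** of the subgraph on **A**. Then **Z** d-separates **X** from **Y** if and only if it separates them in this graph. For a DAG, this graph is the moral graph of **A**.

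**Fact 4** (Zhang and Spirtes 2005; see also Tian 2005): Any two equivalent directed MAGs are connected by a sequence of equivalent directed MAGs, in which each step changes one edge from u → c to u ↔ c or back. Changing u → c to u ↔ c gives an equivalent MAG if and only if u → c is invisible and is the only directed path from u to c. (We have restated their conditions in terms of visibility.)

**Fact 5** (see Drton and Yu 2010, Remark 3.3): Suppose that the off-diagonal entries of a positive definite matrix are supported on a chordal graph. In a perfect elimination ordering, column v of its Cholesky factor is supported on v and its later neighbors.

Unless another graph U is specified, lobes are taken in the bidirected part of the graph under discussion. For a vertex v on a hole, the **far side** of v is the path left when v and its two neighbors are deleted from the hole. It lies in a single lobe of v.

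**Lemma 1:** In an ancestral graph, a → v is invisible if and only if v absorbs the lobe **D** that contains a.

Proof. If there is a witness, all of its qᵢ lie in **D**, and x lies in **Fam**(**D**) but not in **Pa**(v).

Suppose there is no witness. Let **D**₀ be the set of vertices joined to a by bidirected paths within **Pa**(v). Consider an edge x ∗→ q with q in **D**₀ and x outside it. Then x ≠ v, and x is adjacent to v.

If x → q, then x is an ancestor of v, so x → v. If x ↔ q, then v → x would make q an ancestor of its spouse, and x → v would put x in **D**₀. So x ↔ v. Hence **D**₀ = **D** and **Fam**(**D**) ⊆ **Pa**(v). ∴

Thus a bidirected hole is rigid if and only if none of its vertices absorbs the lobe containing its far side. We take this as the definition of a rigid hole in any graph U over **O**, with the directed edges of M held fixed.

**Lemma 2:** An undirected hole of M is an undirected hole of every equivalent MAG. If M has none, the graph M° produced by the orientation step of MAG-to-DAG is a directed MAG equivalent to M, with the same rigid holes.

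Proof. The vertices of an undirected hole are roots, so nonconsecutive ones are nonadjacent. Hence the cycle has no collider in any equivalent MAG. An arrowhead on one of its edges would force the next edge to be directed onward, and continuing in this way would give a directed cycle.

Now suppose that M has no undirected hole. The newly oriented edges join roots of M, so M° is ancestral. In an ancestral graph, a path of the kind excluded by Fact 1(b) has at least two inner vertices, and so each of them has a spouse. Vertices with spouses have the same incident edges and descendants in M and M°. Hence M° is a MAG.

No unshielded collider has been created. If b becomes a collider on a path, both of its neighbors on that path are roots of M, so the path does not discriminate b in M. By Fact 1(c), M° is equivalent to M. Finally, rigidity depends only on the bidirected edges and on the parents of vertices that have spouses. ∴

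**Lemma 3:** In a diagram, adding bidirected edges from c to vertices of lobes that c absorbs gives an equivalent diagram.

Proof. We apply Fact 3. The set **A** is unchanged, and if c is not in **A** there is nothing to prove. Otherwise **A** includes each absorbed lobe **D**, since **D** ⊆ **Pa**(c).

If a member of **D** has a spouse in **A**∖**D**, that vertex is also a spouse of c, so **D** already lies in the district of c. If not, **D** is itself a district. Since **Fam**(**D**) ⊆ **Pa**(c), merging it with the district of c adds no edge to the undirected graph. ∴

**Lemma 4:** Let U′ be obtained from U by joining c to every vertex of every lobe that c absorbs. If U′ has a rigid hole, so does U.

Proof. Let **E** be the union of the absorbed lobes. In U, every neighbor of a member of **E** is in **E** or is a neighbor of c.

Let C be a rigid hole of U′. If C used a new edge from c to w, the next vertex after w would be adjacent to c in U′, which is impossible. So C is a hole of U. If it is rigid in U we are done.

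Otherwise some v on C absorbs, in U, the lobe **D** containing its far side P. Let **D**′ be the lobe of v in U′ that contains P. It is not absorbed, so it is not included in **D**. It therefore contains a new edge, and hence contains c. It follows that v is not in **E** and is neither equal nor adjacent to c. Consequently v has no neighbor in **E**, and has the same neighbors in U and U′.

Let **F** be the lobe of v in U that contains c. Each lobe absorbed by c either lies in **F**, or has all of its outside neighbors adjacent to v and is itself a lobe of v. Therefore **D**′ = **F** ∪ **E**. Since **Fam**(**E**) ⊆ **Pa**(c) ⊆ **Fam**(**F**), we have **Fam**(**D**′) = **Fam**(**F**). So v does not absorb **F**, and **D** must be one of the lobes absorbed by c.

The neighbors b and d of v on C have neighbors in **D** and are not in **E**. So they are adjacent to c in U, and v, b, c, d is a hole of U. We check that it is rigid:

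- The vertex v does not absorb **F**.
- The vertex c does not absorb the lobe containing v, because v is not in **E**.
- The lobes of b are the same in U and U′, because c is a neighbor of b. The one containing d contains the far side of b on C, so b does not absorb it. The same holds with b and d exchanged. ∴

**Lemma 5:** At the end of the first loop of MAG-to-DAG, no vertex absorbs any lobe.

Proof. Immediately after its own step, c absorbs no lobe. Suppose that it absorbs a lobe **D** just after the step for a later vertex v. We show that **D** was a lobe of c just before that step, which gives a contradiction by induction.

All of the new edges contain v, and v is not in **D** because **D** ⊆ **Pa**(c). So **D** was already connected. It can have failed to be a lobe only if it already had an edge to v, and the step joined v to c. In that case c is a parent of v, so v already had an edge in U to one of its ancestors. But the MAG has no such bidirected edge, and no earlier step adds an edge at v. ∴

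The next lemma is a form, for walks and with selection variables, of an observation of Zhang (2008).

**Lemma 6:** If G has an inducing walk between u and v, then u and v are adjacent in MAG(G). If the walk is into u and the edge is u → v, then the edge is invisible.

Proof. Every vertex on the walk is an ancestor of {u,v} ∪ **S**. In the moral graph of the ancestors of {u,v} ∪ **Z** ∪ **S** we can skip each collider, since its neighbors on the walk are its parents. This leaves a walk from u to v whose inner vertices are latent. So no set **Z** ∪ **S** d-separates u and v.

Now suppose that the walk is into u, and that u → v has a witness x, q₁, …, qᵣ. Replace each edge of the witness by an inducing path, and append the given walk. By Fact 1(a), the pieces collide at each qᵢ. Each qᵢ is an ancestor of {v} ∪ **S**, so the result is an inducing walk between x and v. But these vertices are nonadjacent. ∴

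For v in **O**, let **Z**(v) be the set of observed ancestors of {v} ∪ **S** in G, other than v. Let e(v) be the residual of v after regression on **Z**(v) ∪ **S**. Once the sets **Z**(v) are fixed, the correlations among these residuals are continuous functions of the covariance matrix of **O** given **S**.

**Lemma 7:** Let v₁, …, vₖ be an undirected hole or a rigid hole of MAG(G), and put vₖ₊₁ = v₁. For all parameter values of G,

$$\frac1k\sum_{i=1}^{k}\bigl|\operatorname{corr}\bigl(e(v_i),e(v_{i+1})\bigr)\bigr|\le\frac12. \tag{1}$$

Proof. Add the error terms to G as latent vertices, each with its own variable as its only child. This does not change MAG(G). Each e(v) is a linear combination of the errors. If ε has a nonzero coefficient in e(v), then ε and v are correlated given **Z**(v) ∪ **S**, so some path d-connects them given that set.

Every collider on this path is an ancestor of {v} ∪ **S**. Since ε has no parents, so is every other vertex on it. Hence the inner vertices that lie in **O** ∪ **S** are conditioned on, and must be colliders. If the path is out of v, then v is a proper ancestor of a collider, and so by acyclicity v is an ancestor of **S**.

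Suppose that ε occurs in e(u) and e(v) for nonconsecutive vertices u and v of the hole. Joining the two paths at ε gives an inducing walk, so u and v are adjacent. The hole must then be bidirected, with a chord, say u → v. Since u has a spouse it is not an ancestor of **S**, so the walk is into u. By Lemma 6 the chord is invisible, contrary to rigidity.

Since k ≥ 4, each error therefore occurs in at most two of the residuals, and these are consecutive. Scale the errors and the residuals to have variance one. An error with coefficients α and β contributes at most |αβ| ≤ (α²+β²)/2 to the sum in (1). The squares of all of the coefficients add up to k. ∴

Lemma 7 restricts one DAG at a time. To restrict the whole class, we need a hole that is rigid in every equivalent MAG. An arbitrary rigid hole need not be, so we choose a minimal one.

**Lemma 8:** If a directed MAG has a rigid hole, then some one cycle is a rigid hole in all of the directed MAGs equivalent to it.

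Proof. Induced subgraphs of a MAG are ancestral, so Lemma 1 applies to them. A hole that is rigid in an induced subgraph is rigid in the whole graph, because its witnesses remain witnesses. Choose a smallest set **W** on which some directed MAG in the class induces a graph with a rigid hole, and let C be that hole.

By Fact 4 it suffices to consider two members of the class that differ only in that one has u → c and the other u ↔ c, with u and c in **W**. Let M₁ and M₂ be their respective subgraphs on **W**. We show that C is a rigid hole of one if and only if it is a rigid hole of the other.

Lobes, parents and spouses will refer to M₁. By Fact 4 and Lemma 1, c absorbs the lobe **E** containing u, and no child of u is a parent of c. Two further observations will be used.

(α) Every witness in M₁ is a witness in M₂. It could fail to be one only if it were a witness for an edge into c with u among the qᵢ. An initial segment would then be a witness for u → c.

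(β) Every witness in M₂ that does not use u ↔ c is a witness in M₁. This includes every witness for an edge into c.

If C is a rigid hole of M₁, then u → c is not a chord, and by (α) C is a rigid hole of M₂.

Conversely, let C be a rigid hole of M₂. If C used u ↔ c, the other neighbor u′ of u on C would lie in **E**. Then u′ → c would be a chord, visible in M₁ by (β), although c absorbs **E**. So C is a hole of M₁, with the same chords.

Suppose that some chord a → v is invisible in M₁. Then v absorbs the lobe **D** containing its far side P. Take a witness for a → v in M₂. By (β) it uses u ↔ c, so neither u nor c is v or a spouse of v. Follow the witness backward from a. The first of u and c that we meet lies in **D**.

*Case 1: we meet c first.* Then **Fam**(**E**) ⊆ **Pa**(c) ⊆ **Pa**(v). In particular u → v, and the rest of the path is a witness for this edge in M₁. The outside spouses of **E** are spouses of c, so each is in **D** or is a spouse of v. Hence the lobe of v containing u is either **D** or **E**. But v absorbs it in both cases, contrary to Lemma 1.

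*Case 2: we meet u first.* Then u → v, so v is not a parent of c and is not in **E**. Since v is not a spouse of c either, it has no spouse in **E**. Hence **E** ⊆ **D**.

The rest of the path shows that either c is nonadjacent to v, or c → v has a witness in M₁. In both cases c is not in **D**, and so no spouse of c is in **D**. It follows that **D** = **E**. The neighbors b and d of v on C are outside spouses of **E**, and so are spouses of c. Thus C′ = v, b, c, d is a bidirected hole of M₁.

Name b and d so that their edge, if there is one, is d → b. Let p be the neighbor of b on P. The only possible chords of C′ are c → v and d → b, and each has a witness in M₁ that avoids p:

- The witness for c → v consists of vertices in the lobe of v containing c, and one vertex nonadjacent to v. None of these is in **D**, while p is.
- The edge d → b is a chord of C, so it has a witness in M₂. That witness contains no spouse of b, so it avoids p and c. By (β) it is a witness in M₁.

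So C′ is a rigid hole of the subgraph of M₁ on **W**∖{p}, contrary to the choice of **W**. ∴

**Proof of Theorem 1.** (a) implies (b). By Lemma 2 we may assume that M is directed. By Lemma 4 the final graph U has no rigid hole, and by Lemma 5 each of its holes would be rigid. So U is chordal, and the procedure returns a DAG G with at most n−1 latent variables. The projection of G has the directed edges of M and bidirected part U. By Lemma 3, G is equivalent to M.

Let Σ in **N**(M) have parameters B and Ω. Choose t > 0 such that Ω − tI is positive definite. By Fact 5,

$$\Omega=tI+\sum_v\gamma_v\gamma_v^{T}, \tag{2}$$

where γᵥ is supported on v and its later neighbors in U. Use B for the edges among observed variables. Give the latent variable for v variance one and coefficients γᵥ. Put tI, and any term supported on a single vertex, into the error variances. Then G generates Σ, so **N**(G) = **N**(M).

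That (b) implies (c), and (c) implies (d), was shown in Section II.

(d) implies (a). Suppose that (a) fails. If M has an undirected hole, it is an undirected hole of MAG(G) for every G in **Equiv**(M). If not, no equivalent MAG has one, and M° has a rigid hole. Lemma 8 gives a cycle that is rigid in every MAG(G)°, and so by Lemma 2 in every MAG(G). In either case, call the common hole v₁, …, vₖ.

We use a matrix of the kind found in Drton and Yu (2010, Example 5.2). Choose ρ with 1/2 < ρ < 1/(2 cos(π/k)). Let R be the symmetric k × k matrix with unit diagonal, entries −ρ in positions (i, i+1) for i < k, entry +ρ in position (1,k), and zeros at nonconsecutive pairs. Its eigenvalues are 1 − 2ρ cos((2j+1)π/k), for j = 0, …, k−1, so it is positive definite.

On the hole, let Σ₀ equal R if the hole is bidirected, and R⁻¹ if it is undirected. Let the other variables have variance one and be independent of the hole and of each other. By Fact 2, Σ₀ is in **N**(M).

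Take the sets **Z**(vᵢ) from any G in **Equiv**(M), and compute the residuals from Σ₀. In the bidirected case, **Z**(vᵢ) contains neither neighbor of vᵢ on the hole, so the residual is vᵢ itself. In the undirected case all of the vᵢ are ancestors of **S**, so **Z**(vᵢ) contains the rest of the hole. The vector of residuals is then R times the vector of variables on the hole. In both cases the residuals have covariance matrix R, and the left side of (1) equals ρ.

There are only finitely many choices of the sets **Z**(vᵢ). So there is a neighborhood of Σ₀ in which (1) fails for every choice that arises from **Equiv**(M). By Lemma 7, this neighborhood meets no **N**(G).

Finally, whenever the procedure returns a DAG, Lemma 3 and (2) show that (b) holds. Hence it fails exactly when (a) does. Each step of its first loop takes time O(n²), as do testing chordality and finding an elimination ordering. ∴

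**Proof of Corollary 1.** Take the faithful members of **N**(M) in the open neighborhood just constructed, and fix one of them, Σ. The sample covariance matrix Σₘ converges to Σ almost surely. The log likelihood at any Σ′ falls short of its unrestricted maximum by

$$\frac m2\sum_j(\lambda_j-1-\ln\lambda_j),$$

where the λⱼ are the eigenvalues of (Σ′)⁻¹Σₘ. The sum can be small only when Σ′ is close to Σₘ. So for large m it is bounded away from zero, uniformly over all of the sets **N**(G). At Σ′ = Σ it tends to zero. The penalties of M and the complete DAG are O(ln m), and all penalties are nonnegative. ∴

**Lemma 9:** A directed MAG equivalent to a lean MAG is lean.

Proof. Let M₁ and M₂ be equivalent MAGs that differ only in having u → c and u ↔ c respectively, and suppose that one of them is lean. As in Lemma 8, c absorbs the lobe **E** containing u in M₁, and (α) and (β) hold.

First we show that u is a root of M₁. If M₁ is lean, this is (iii). Suppose that M₂ is lean and that x ∗→ u in M₁. If x → u then x → c, contrary to (ii). If x ↔ u, then either x ↔ c, contrary to (i), or x is in **E**. In the last case x → c is invisible in M₂ by (β), contrary to (iii).

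So u ↔ c is the only edge into u in M₂, and (i) holds in both graphs. On a witness for an edge that is not out of u, the vertex u can occur only as the initial vertex x. So such an edge is visible in both graphs or in neither.

If M₂ is lean, it remains to exclude u → p ↔ c, which would violate (ii) in M₁. In M₂ a witness for u → p would have to contain c, a spouse of p. So u → p would be invisible, contrary to (iii).

If M₁ is lean, then (ii) holds in M₂ because u has no parents. It remains to show that each edge u → p is visible in M₂. If c is nonadjacent to p, then c ↔ u is a witness. Otherwise c → p, since (ii) excludes c ↔ p and Fact 4 excludes p → c. As c is not a root, c → p has a witness. It avoids u, which is adjacent to p, and we can extend it by c ↔ u. ∴

**Lemma 10:** If G has no selection variables and M = MAG(G) is lean, then **N**(G) = **N**(M).

Proof. Let H be the projection of G. Its directed edges are edges of M. By Lemma 6 and (iii), each of its bidirected edges is either an edge of M or joins a root of M to a child of that root.

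A root a has at most one such edge. Otherwise y ↔ a ↔ y′ would give an inducing walk into both y and y′, and Lemma 6 would contradict (ii) or (iii). So the bidirected part of H is a forest, and each root of M has at most one edge into it in H.

Next we show that vertices x and y adjacent in M are adjacent in H. By Fact 3 they are joined in H by a path whose inner vertices q₁, …, qᵣ are colliders and ancestors of {x,y}. Suppose that r ≥ 1. No qᵢ is a root of M, so in M the path has the form x ∗→ q₁ ↔ … ↔ qᵣ ←∗ y. Since M is ancestral, q₁ is an ancestor of y but not of x, and qᵣ is an ancestor of x but not of y. So neither endpoint is an ancestor of the other. Both end edges and the edge between x and y are therefore bidirected, contrary to (i).

Thus H contains every edge of M, except that an edge a → y out of a root may be replaced by a ↔ y. Given parameters for M, move the term for each replaced edge into the error of y. Each root is moved at most once, so the new error covariance matrix is supported on the bidirected forest of H. By (2), it is a positive diagonal matrix plus one term γγᵀ for each edge of that forest.

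It remains to reproduce these parameters in G. The observed vertices reached by a latent variable form a clique of the forest, so there are at most two. Call a latent variable private to v if v is the only observed vertex that it reaches.

For each edge u → v of H, choose a directed path from u to v through latent variables. They are all private to v, since otherwise u would be a common parent of two spouses in M. For each edge u ↔ v of H, choose the last latent variable, in a causal order, that reaches both. Choose paths from it to u and to v through latent variables. Their inner vertices are also private.

For each variable private to v, put coefficient one on a single outgoing edge that leads to v or to another variable private to v. Put the required coefficient on the first edge of each chosen path, and zero on all other edges. Give the chosen common causes variance one. Divide the diagonal entry for v among the errors of v and its private variables. Then G generates the given matrix. ∴

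**Proof of Theorem 2.** By Lemmas 9 and 10, (a) implies (b), and clearly (b) implies (c).

Suppose that (a) fails. By Lemma 9, we may take M to have the largest number of bidirected edges among the directed MAGs in its class. By Fact 4, each invisible edge of M is then accompanied by a longer directed path. We exhibit an equivalent DAG whose model is not dense in **N**(M).

If (i) fails, take a shortest bidirected cycle, of length k ≥ 3, and the canonical DAG of M. Each latent variable contributes to just two of the correlated errors of M. The last paragraph of the proof of Lemma 7 shows that their correlations around the cycle have mean absolute value at most 1/2. The matrix R, which is also positive definite for k = 3, violates this closed condition on Ω.

If (ii) fails, let x be a common parent of u ↔ v. In the canonical DAG, delete x → u and x → v, and add an edge from x to the latent cause of u and v. The projection is still M. But the parameters now satisfy BᵤₓBᵥₓΩᵤᵥ ≥ 0, which fails on an open subset of **N**(M).

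If (iii) fails, there is an invisible edge a → y and an edge x ∗→ a. By Lemma 1 there are three possibilities:

- x → a and x → y;
- x ↔ a, and x → y is invisible;
- x ↔ a and x ↔ y.

Add a ↔ y, which preserves equivalence by Lemma 3. Then delete a → y and the edge between x and y. Each deleted directed edge has a longer directed path beside it, so the ancestor relations are unchanged. Any set **A** in Fact 3 that contains y also contains a. Hence the deletions change neither its districts nor their sets **Fam**(**D**).

The resulting diagram is equivalent to M and has one edge fewer. The model of its canonical DAG therefore has smaller dimension than **N**(M), and is not dense in it. ∴
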